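# Assortment Optimization Under General Choice with Bounded Cannibalization: Tight Guarantees Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

We consider the problem of choosing a revenue-maximizing assortment when prices are known, demand follows a weakly rational (regular) choice model, and the model is accessed through revenue queries. Jagabathula (2014) bounded the locality ratio of unconstrained local search in terms of the largest and smallest cannibalization rates, $\lambda_1\ge\lambda_2>0$. That bound is at most $1/\kappa$, where $\kappa=\lambda_1/\lambda_2$, and can be far smaller. We show that, when the purchase probability is at most $\pi<1/\lambda_1$, the worst-case locality ratio under matroid constraints is exactly $(1-\lambda_1\pi)/(1-\lambda_2\pi)$. We then give a polynomial-time algorithm that earns at least $1/\kappa$ of the optimum under any matroid constraint, with no condition on purchase probabilities. As a function of $\kappa$, this is the best guarantee obtainable with subexponentially many revenue queries, already under a cardinality constraint. Without constraints the guarantee rises to at least $1/(1+\ln\kappa)$, which is asymptotically optimal in the same query model.

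*Key words:* assortment optimization, cannibalization, local search, matroids, query complexity

## 1. Introduction

A firm that adds a product to its offer set gains the sales of that product and loses some sales of the others. Choosing an assortment means balancing these two effects, usually within a limit on shelf or screen space. Because firms forecast demand with many different choice models, it is useful to have methods that need only the prices and a subroutine for the expected revenue $R(S)$ of an offer set $S$.

Jagabathula (2014) studied one such method, the local search ADXOpt, and related its performance to *cannibalization rates*. The rate of product $j$ on product $i$ is the fraction of $i$'s demand lost when $j$ is introduced, divided by the demand that $j$ attracts. Under the multinomial logit (MNL) model every rate equals one. Suppose that the model is weakly rational, so that enlarging the offer set helps no existing option, and that all rates lie in $[\lambda_2,\lambda_1]$. Theorem 1 of that paper shows that, without constraints, a local optimum earns at least the fraction

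$$\min\left\{\frac{\lambda_2}{\lambda_1},\ \max\left\{\lambda_2P_{S^*}(N),\ \frac{1-\lambda_1Q(N)}{(1-\lambda_2Q(N))^+}\right\}\right\}\tag{1}$$

of the optimal revenue. Here $Q(S)$ is the probability of a purchase from $S$, $N$ is the set of all products, and $P_{S^*}(N)$ is the probability that a customer offered $N$ buys from the optimal set $S^*$.

This result leaves three questions. Can it be extended to a cardinality constraint, a case that the paper leaves open for general choice? Is it tight? What is the best that any efficient method can guarantee in terms of these rates?

Write $\kappa=\lambda_1/\lambda_2$ and $\Delta=\lambda_1-\lambda_2$. For weakly rational models, our contributions are as follows.

1. **The exact locality ratio.** If $Q(N)\le\pi<1/\lambda_1$, every local optimum under any matroid constraint earns at least $(1-\lambda_1\pi)/(1-\lambda_2\pi)$ of the optimum. This is tight. Without a bound on $Q(N)$, ADXOpt can be arbitrarily bad for every $\kappa>1$ (Theorem 1).

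2. **An optimal guarantee under constraints.** A polynomial-time algorithm, SlopeOpt, earns at least
$$\frac1{1+\Delta\,Q(S^*)}\ \ge\ \frac1\kappa$$
of the optimum under any matroid constraint, without knowing $\lambda_1$ or $\lambda_2$ (Theorem 2). For every $\kappa>1$, guaranteeing $1/\kappa+\varepsilon$ under a cardinality constraint takes exponentially many revenue queries (Theorem 4).

3. **A logarithmic guarantee without constraints.** In this case SlopeOpt returns the best revenue-ordered assortment. We show that it earns at least $1/(1+W(\kappa-1))\ge1/(1+\ln\kappa)$ of the optimum, where $W$ is the Lambert function (Theorem 3). Among algorithms making subexponentially many revenue queries, this is optimal up to a factor $1+o(1)$ as $\kappa\to\infty$ (Theorem 5).

The guarantee in item 2 is never below (1), and the one in item 3 is strictly above (1) whenever $\kappa>1$. As an application, we obtain guarantees that do not depend on the number of products for random parameters logit (RPL) models with independent sub-Gaussian, or jointly Gaussian, utilities.

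All of our positive results come from one observation. Bounds on cannibalization trap each choice probability between two affine functions of the purchase probability.

## 2. Relevant literature

Jagabathula (2014) is the closest work, and the parameters $\lambda_1,\lambda_2$ come from it. Besides (1), it proves that local search solves the capacitated MNL problem, as do Farias et al. (2011) for a related algorithm.

Talluri and van Ryzin (2004) show that revenue-ordered assortments are optimal for the unconstrained MNL model. Rusmevichientong et al. (2010) solve the capacitated MNL problem by enumerating the product orderings induced by a one-parameter score. SlopeOpt is a two-parameter version of their enumeration.

Berbeglia and Joret (2020) analyze revenue-ordered assortments for unconstrained regular models. Their guarantees depend on the number of distinct prices, on the ratio of the extreme prices, or on the share of the most expensive products in the optimal sales. Aouad et al. (2018) prove nearly matching hardness in the first two parameters. Our proof of Theorem 3 uses the decomposition by price thresholds of Berbeglia and Joret, and one of our hard instances uses geometric prices as in their tight example.

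Gallego and Berbeglia (2022) bound the odds of each product against the no-purchase option. This places the optimal revenue between those of two auxiliary MNL models, also under constraints. Our proof of Theorem 2 follows this comparison idea, but it needs a different inequality, because bounded cannibalization does not confine the odds to a bounded ratio. For instance, if $P_j(S)=1/(1+2|S|)$, then $\kappa=1$, yet the odds are $1/(1+|S|)$.

The bounds of Berbeglia and Joret and of Gallego and Berbeglia use other parameters and can be better than ours on particular instances. However, their explicit guarantees can be arbitrarily small even for MNL models, where $\kappa=1$.

Our query lower bounds hide a random subset of products, a technique used by Feige et al. (2011) for submodular maximization. The new work lies in hiding it while keeping weak rationality and prescribed cannibalization rates.

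## 3. Algorithms: ADXOpt and SlopeOpt

Let $N=\{1,\dots,n\}$ with $n\ge2$ and known prices $p_j>0$. Write $S+j$ and $S-j$ for adding and removing a product. The problem is

$$\max_{S\in\mathcal F}R(S),\tag{2}$$

where $\mathcal F$ is the family of independent sets of a matroid of positive rank, given by a feasibility test. The *capacitated* problem has $\mathcal F=\{S:|S|\le C\}$, and the *uncapacitated* problem has $\mathcal F=2^N$. We denote an optimal solution by $S^*$.

A feasible set is a *local optimum* if no feasible addition, deletion or exchange of one product strictly increases revenue. ADXOpt (Jagabathula 2014) starts from the empty set and makes the best improving addition whenever there is one. Otherwise it makes the best improving deletion or exchange, subject to a cap on the number of removals of each product.

SlopeOpt instead builds a list of candidates from the revenues of single products.

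> **SlopeOpt**
>
> **Input:** prices, feasibility test, revenue function $R(\cdot)$.
>
> 1. Compute $a_j=R(\{j\})/p_j$ for each $j\in N$.
> 2. For $0<\lambda<1/\max_ja_j$ and $\tau>0$, give product $j$ the score
> $$\frac{a_j(p_j-\tau)}{1-\lambda a_j}.$$
> Form $G(\lambda,\tau)$ by scanning the products of positive score in decreasing order of score, with ties broken by index, and keeping each product that preserves feasibility.
> 3. Query every distinct set $G(\lambda,\tau)$.
>
> **Output:** the set $G(\lambda,\tau)$ of largest revenue.

The score is the slope of the line from $(\lambda,\tau)$ to $(1/a_j,p_j)$. Without constraints, the candidates are the revenue-ordered sets $\{j:p_j>\tau\}$. The output may be passed to ADXOpt as a starting point, which preserves its guarantees.

**Computational complexity of SlopeOpt.** The score of $i$ minus the score of $j$ has the sign of

$$a_ip_i-a_jp_j-\tau(a_i-a_j)-\lambda a_ia_j(p_i-p_j),$$

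which is affine in $(\lambda,\tau)$. The score of $j$ has the sign of $p_j-\tau$. Hence $G$ is constant on each face of an arrangement of $O(n^2)$ lines. There are $O(n^4)$ faces, counting edges and vertices. The algorithm therefore makes $O(n^4)$ revenue queries and polynomially many arithmetic operations and feasibility tests.

## 4. Theoretical guarantees

A customer offered $S$ buys $j\in S$ with probability $P_j(S)>0$. For $B\subseteq S$, let $P_B(S)=\sum_{j\in B}P_j(S)$. Then $Q(S)=P_S(S)\le1$, $R(S)=\sum_{j\in S}p_jP_j(S)$ and $a_j=P_j(\{j\})$. The model is *weakly rational* if enlarging $S$ never increases $P_j(S)$ for $j\in S$ and never decreases $Q(S)$. Its cannibalization rates are

$$c_{ij}(S)=\frac{P_i(S)-P_i(S+j)}{P_i(S)\,P_j(S+j)},\qquad i\in S,\ j\notin S.\tag{3}$$

For $\lambda_1\ge\lambda_2>0$, let $\mathcal M(\lambda_1,\lambda_2)$ be the class of weakly rational models with all rates in $[\lambda_2,\lambda_1]$.

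We first state the structural lemma. We then treat local optima (Section 4.1), SlopeOpt (Section 4.2) and lower bounds (Section 4.3). Proofs are in the appendix.

**Lemma 1 (Affine bounds on choice probabilities).** *Every model in $\mathcal M(\lambda_1,\lambda_2)$ has the following properties.*

*(a) $\lambda_2Q(N)\le1$.*

*(b) For disjoint $A,B$ and $i\in A$,*

$$1-\lambda_1P_B(A\cup B)\le\frac{P_i(A\cup B)}{P_i(A)}\le1-\lambda_2P_B(A\cup B).\tag{4}$$

*(c) If $\lambda_2Q(N)<1$ and $v_j=a_j/(1-\lambda_2a_j)$, then for all $j\in S\subseteq N$,*

$$v_j\big(1-\lambda_1Q(S)\big)\le P_j(S)\le v_j\big(1-\lambda_2Q(S)\big).\tag{5}$$

Jagabathula (2014) defines $\lambda_2$ as the smallest rate (3), and $\lambda_1$ as a maximum over additions of whole sets. By (4), that maximum equals the largest rate (3). Our results thus apply with the same constants as (1).

### 4.1. The exact locality ratio

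**Theorem 1 (Locality ratio under matroid constraints).**

*(a) Consider a model in $\mathcal M(\lambda_1,\lambda_2)$, any matroid constraint, and a local optimum $S$. Let $\pi<1/\lambda_1$. If $Q(S\cup S^*)\le\pi$, and in particular if $Q(N)\le\pi$, then*

$$\frac{R(S)}{R(S^*)}\ge\frac{1-\lambda_1\pi}{1-\lambda_2\pi}.$$

*(b) Let $\lambda_1>\lambda_2>0$, $\pi\in(0,1]$ and $\varepsilon>0$. There is an uncapacitated instance in $\mathcal M(\lambda_1,\lambda_2)$ with $Q(N)\le\pi$ on which ADXOpt stops at a local optimum whose ratio is at most $\frac{1-\lambda_1\pi}{1-\lambda_2\pi}+\varepsilon$ if $\lambda_1\pi<1$, and at most $\varepsilon$ otherwise.*

Constraints therefore do not change the worst-case locality ratio as a function of $(\lambda_1,\lambda_2,\pi)$. The last term of (1) also holds without the cap $\lambda_2/\lambda_1$. This strictly improves (1) when $\kappa>1$ and $Q(N)<1/(\lambda_1+\lambda_2)$. The remaining term of (1) involves the additional quantity $P_{S^*}(N)$, and Theorem 1 does not subsume it.

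### 4.2. Guarantees in polynomial time

Theorem 1(b) shows that local search can fail when most customers buy, however close $\kappa$ is to one. SlopeOpt does not.

**Theorem 2 (Guarantee under matroid constraints).** *For every model in $\mathcal M(\lambda_1,\lambda_2)$ and every matroid constraint, the output $\hat S$ of SlopeOpt satisfies*

$$\frac{R(\hat S)}{R(S^*)}\ge\frac1{1+\Delta\,Q(S^*)}\ge\frac{\lambda_2}{\lambda_1}.$$

Without constraints, the dependence on $\kappa$ becomes logarithmic. For $x\ge0$, let $W(x)\ge0$ solve $We^W=x$.

**Theorem 3 (Guarantee without constraints).** *For every model in $\mathcal M(\lambda_1,\lambda_2)$, the best revenue-ordered assortment earns at least the fraction*

$$\frac1{1+W(\kappa-1)}\ge\frac1{1+\ln\kappa}$$

*of the uncapacitated optimum.*

We illustrate these results with the RPL model, in which $P_i(S)=\mathbb E\big[e^{\beta_i}/(1+\sum_{k\in S}e^{\beta_k})\big]$ for a random vector $\beta$.

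**Proposition 1 (Cannibalization in the RPL model).**

*(a) Suppose $\beta_j=\mu_j+Z_j$, where the $Z_j$ are independent and $\mathbb Ee^{tZ_j}\le e^{t^2\sigma^2/2}$ for all real $t$. Then the model is in $\mathcal M(e^{3\sigma^2},e^{-\sigma^2})$.*

*(b) Suppose $\beta$ is jointly Gaussian and, with $\beta_0=0$, $\operatorname{Var}(\beta_i-\beta_j)\le\nu$ for all $i,j\in N\cup\{0\}$. Then the model is in $\mathcal M(e^\nu,e^{-\nu})$.*

In case (a), SlopeOpt thus guarantees $e^{-4\sigma^2}$ under any matroid and $1/(1+4\sigma^2)$ without constraints. In case (b) the guarantees are $e^{-2\nu}$ and $1/(1+2\nu)$.

For comparison, Theorem 3 of Jagabathula (2014) treats case (a) without constraints and under a market-share condition. With variance proxies $\sigma_j$, its bound is at most $\exp\big(-6\sqrt5\,(\sum_j\sigma_j^2)^{1/2}\big)$. Ours depends only on $\sigma=\max_j\sigma_j$.

### 4.3. Limits with and without a cardinality constraint

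Call a class of instances *$\alpha$-hard* if for each $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{\gamma n}$ revenue queries earns, in expectation, at most $(\alpha+\varepsilon)R(S^*)$ on some $n$-product instance of the class. The algorithm may know $\lambda_1$, $\lambda_2$ and the prices, and it may query infeasible sets.

**Theorem 4 (Optimality under a cardinality constraint).** *Let $\lambda_1>\lambda_2>0$ and $\pi\in(0,1]$. Consider the capacitated instances in $\mathcal M(\lambda_1,\lambda_2)$ in which $Q(S)\le\pi$ for every feasible $S$.*

*(a) If $\lambda_1>1$ and $\pi\le1/\lambda_1$, this class is $1/(1+\Delta\pi)$-hard.*

*(b) If $1/\lambda_1<\pi<1/\lambda_2$, this class is $1/(\lambda_1\pi)$-hard.*

*In particular, for $\lambda_1>\lambda_2\ge1$, the capacitated instances in $\mathcal M(\lambda_1,\lambda_2)$ are $\lambda_2/\lambda_1$-hard.*

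Theorems 2 and 4 show that the best guarantee depending only on $\kappa$ is exactly $1/\kappa$, for every $\kappa>1$. In the range of part (a), the finer bound of Theorem 2 is also exact.

**Theorem 5 (Limits without constraints).** *For every $\kappa>1$, the uncapacitated instances with $\lambda_1/\lambda_2\le\kappa$ are $1/(2-1/\kappa)$-hard. As $\kappa\to\infty$, they are $(1+o(1))/\ln\kappa$-hard.*

Hence Theorem 3 is asymptotically optimal for large $\kappa$. It is also optimal to second order as $\kappa\downarrow1$, because $1+W(\kappa-1)$ and $2-1/\kappa$ differ by $O((\kappa-1)^3)$.

## 5. Summary and discussion

**Summary.** For weakly rational models with bounded cannibalization, we determined the worst-case locality ratio under matroid constraints as a function of $(\lambda_1,\lambda_2,\pi)$. We also determined what polynomially many revenue queries can guarantee as a function of $\kappa$. The answer is exactly $1/\kappa$ under cardinality or matroid constraints, and $(1+o(1))/\ln\kappa$ for large $\kappa$ without constraints.

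**Future work.** Two gaps remain. We do not know the exact uncapacitated threshold for a fixed $\kappa$. In the range of Theorem 4(b), the reciprocal of the best guarantee is known only to lie between $\lambda_1\pi$ and $\lambda_1\pi+1-\lambda_2\pi$.

Our hard instances are weakly rational, but we do not claim that they are random utility models. Moreover, Theorem 4(b) and the logarithmic bound of Theorem 5 use the fact that a query reveals only revenue. Stronger guarantees may be possible for random utility models or with access to individual choice probabilities.

## Appendix

### A. Proofs for Lemma 1 and Section 4.1

Let $j\notin A$ and $q=P_j(A+j)$. The bounds on (3) say that

$$(1-\lambda_1q)P_i(A)\le P_i(A+j)\le(1-\lambda_2q)P_i(A)\qquad(i\in A).\tag{6}$$

In particular, $\lambda_2q<1$ when $A\ne\emptyset$. Multiplying by prices and summing gives

$$(1-\lambda_1q)R(A)+p_jq\le R(A+j)\le(1-\lambda_2q)R(A)+p_jq.\tag{7}$$

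Summing (6) over a subset $B\subseteq A$, adding $q$ and rearranging gives

$$\begin{aligned}1-\lambda_1P_{B+j}(A+j)&\le(1-\lambda_1P_B(A))(1-\lambda_1q),\\ 1-\lambda_2P_{B+j}(A+j)&\ge(1-\lambda_2P_B(A))(1-\lambda_2q).\end{aligned}\tag{8}$$

For $B=A$, these compare $Q(A+j)$ with $Q(A)$.

**Proof of Lemma 1.** (a) Take $A=N-j$. Weak rationality and (8) give

$$1-\lambda_2Q(A)\ge1-\lambda_2Q(N)\ge(1-\lambda_2Q(A))(1-\lambda_2q).$$

Since $0<\lambda_2q<1$, comparing the outer terms shows that $1-\lambda_2Q(A)\ge0$. The middle term is then nonnegative too.

(b) We use induction on $|B|$, the empty case being trivial. Let $j\notin A\cup B$ and $A'=(A\cup B)+j$. Put $q=P_j(A')$, $b=P_B(A\cup B)$ and $b'=P_{B+j}(A')$. By (6), the induction hypothesis and (8),

$$P_i(A')/P_i(A)\le(1-\lambda_2q)(1-\lambda_2b)\le1-\lambda_2b'.$$

If $\lambda_1q\ge1$, the lower bound is trivial because $b'\ge q$. Otherwise the same three facts give

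$$P_i(A')/P_i(A)\ge(1-\lambda_1q)(1-\lambda_1b)\ge1-\lambda_1b'.$$

(c) Apply (4) with $A=\{j\}$ and $B=S-j$:

$$a_j(1-\lambda_1Q(S))+\lambda_1a_jP_j(S)\le P_j(S)\le a_j(1-\lambda_2Q(S))+\lambda_2a_jP_j(S).$$

On the left, replace $\lambda_1a_jP_j(S)$ by its lower bound $\lambda_2a_jP_j(S)$. Subtract this quantity throughout and divide by $1-\lambda_2a_j>0$. □

**Convention.** In proving Theorems 1(a), 2 and 3 we assume $\lambda_2Q(N)<1$. This loses nothing. By Lemma 1(a), it holds once $\lambda_2$ is replaced by any smaller positive number. The bounds are continuous in $\lambda_2$, and the assortments concerned do not depend on it.

**Proof of Theorem 1(a).** Put $z=R(S)$, $z^*=R(S^*)$ and $s=Q(S)$. For $0\le x<1/\lambda_1$, define the nondecreasing function

$$\psi(x)=\frac{1-\lambda_2x}{1-\lambda_1x}=\frac{\lambda_2}{\lambda_1}+\frac{\Delta}{\lambda_1(1-\lambda_1x)}.$$

We must show that $z^*\le z\,\psi(\pi)$.

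*Step 1: the demand of an entering product.* Let $j\notin A$ and $q=P_j(A+j)$. By (4) and then (6),

$$q\ge a_j\big(1-\lambda_1P_A(A+j)\big)\ge a_j\big(1-\lambda_1Q(A)(1-\lambda_2q)\big).$$

Subtracting $\lambda_2a_jq$ and dividing by $(1-\lambda_2a_j)(1-\lambda_2q)$ yields

$$\frac q{1-\lambda_2q}\ge v_j\big(1-\lambda_1Q(A)\big).\tag{9}$$

Suppose also that $\lambda_1Q(A+j)<1$. Then (8) and (9) give

$$\frac1{1-\lambda_1Q(A+j)}\ge\frac1{1-\lambda_1Q(A)}\Big(1+\frac{\lambda_1q}{1-\lambda_1q}\Big)\ge\frac1{1-\lambda_1Q(A)}+\lambda_1v_j.$$

Consequently,

$$\psi(Q(A+j))\ge\psi(Q(A))+\Delta v_j.\tag{10}$$

*Step 2: an upper bound on the optimum.* Let $T=\{j\in S^*:p_j>\lambda_2z^*\}$. By (5),

$$z^*(1-\lambda_2Q(S^*))=\sum_{j\in S^*}(p_j-\lambda_2z^*)P_j(S^*)\le(1-\lambda_2Q(S^*))\sum_{j\in T}v_j(p_j-\lambda_2z^*).$$

Since $z\le z^*$, it follows that

$$z^*\le\sum_{j\in T}v_j(p_j-\lambda_2z).\tag{11}$$

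*Step 3: deletions.* For $i\in S$, let $g_i=z-R(S-i)\ge0$ and $h_i=P_i(S)(p_i-\lambda_2z)$. The upper bound in (7), with $A=S-i$, gives

$$h_i\ge(1-\lambda_2P_i(S))\,g_i\ge0.\tag{12}$$

Also $\sum_{i\in S}h_i=z(1-\lambda_2s)$. By (5),

$$(1-\lambda_1s)\,v_j(p_j-\lambda_2z)\le h_j\qquad(j\in T\cap S).\tag{13}$$

*Step 4: exchanges.* Let $J=\{j\in T\setminus S:p_j>\lambda_1z\}$. For $j\in J$, (7) gives $R(S+j)>z$, so $S+j$ is infeasible. Hence $S$ is a base of the matroid restricted to $S\cup J$. Extend the independent set $J\cup(T\cap S)$ to another base $B$ of this restriction.

For any two bases $S,B$ there is a bijection $f:B\setminus S\to S\setminus B$ such that every $S-f(j)+j$ is a base (Brualdi 1969). In our case $f$ is an injection from $J$ into $S\setminus T$.

Fix $j\in J$, and put $i=f(j)$, $A=S-i$ and $q=P_j(A+j)$. Local optimality and (7) give $z\ge(1-\lambda_1q)(z-g_i)+p_jq$. Therefore

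$$q(p_j-\lambda_1z)\le(1-\lambda_1q)g_i\le(1-\lambda_2q)g_i.$$

By (9), $v_j(1-\lambda_1Q(A))(p_j-\lambda_1z)\le g_i$. By (8) and $\lambda_1Q(A)<1$,

$$1-\lambda_1s\le(1-\lambda_1Q(A))(1-\lambda_2P_i(S)).$$

Combining these two inequalities with (12), we get

$$(1-\lambda_1s)\,v_j(p_j-\lambda_1z)\le h_{f(j)}\qquad(j\in J).\tag{14}$$

*Step 5: summation.* For $j\in T\setminus S$ we have $p_j-\lambda_2z\le(p_j-\lambda_1z)^++\Delta z$. Each $h_i$ appears at most once in (13) and (14) together. Hence (11) gives

$$z^*\le\frac{\sum_{i\in S}h_i}{1-\lambda_1s}+\Delta z\sum_{j\in T\setminus S}v_j=z\Big(\psi(s)+\Delta\sum_{j\in T\setminus S}v_j\Big).$$

Add the products of $T\setminus S$ to $S$ one at a time and apply (10). This bounds the last bracket by $\psi(Q(S\cup T))\le\psi(\pi)$. □

Most of our examples have the following form. We write $w(S)=\sum_{j\in S}w_j$.

**Lemma 2 (Models with a common denominator).** *Let $P_i(S)=w_i/D(S)$ with $w_i>0$. For $j\notin S$ with $D(S),D(S+j)>0$, put $c=(D(S+j)-D(S))/w_j$. Then $c_{ij}(S)=c$ for all $i\in S$, and*

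$$R(S+j)-R(S)=\frac{w_j(p_j-cR(S))}{D(S+j)}=\frac{w_j(p_j-cR(S+j))}{D(S)}.\tag{15}$$

*In particular, $Q(S+j)\ge Q(S)$ whenever $cQ(S)\le1$.*

*Proof.* The first claim follows by substitution in (3). The second follows from $R(S+j)D(S+j)=R(S)D(S)+p_jw_j$. The third is (15) with unit prices. □

**Proof of Theorem 1(b).** Fix $V>0$ with $V/(1+\lambda_1V)<\pi$, and fix $p>\lambda_2/(1+\Delta V)$. Let $L$ consist of $m$ cheap products of weight $V/m$ and price $p$. Let $E$ consist of $k$ expensive products of weight $k^{-2}$ and price $k$. On $N=L\cup E$, use Lemma 2 with

$$D(S)=1+\lambda_1w(S)-\frac{\Delta V}m\,\mathbf 1[L\subseteq S].$$

We take $m>\Delta V$ large, and then $k$ large in terms of $m$.

Every rate is $\lambda_1$ or $\lambda_2$. Since $D(S)>\lambda_1w(S)$, the function $Q$ is increasing. Also $Q(N)\to V/(1+\lambda_1V)<\pi$. So the model is in $\mathcal M(\lambda_1,\lambda_2)$ and has $Q(N)\le\pi$. Note that $D\ge1$.

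For $S\subsetneq L$ we have $\lambda_1R(S)<p$. By (15), adding a cheap product gains a positive amount that does not depend on $k$. Adding an expensive product gains at most $1/k$. Thus ADXOpt first adds all of $L$.

All revenues are at most $1+pV<k/\lambda_1$, so adding an expensive product always strictly increases revenue. ADXOpt therefore continues to $N$, and

$$R(N)\to\frac{1+pV}{1+\lambda_1V}<\frac p{\lambda_2}.$$

Deleting a cheap product from $N$ involves the rate $\lambda_2$, so by (15) it strictly lowers revenue. Deleting an expensive product does too. Hence ADXOpt stops at the local optimum $N$.

On the other hand, $R(E)=1/(1+\lambda_1/k)\to1$. As $p\downarrow\lambda_2/(1+\Delta V)$, the limit of $R(N)/R(E)$ tends to $1/(1+\Delta V)$. Finally, let $V\uparrow\pi/(1-\lambda_1\pi)$ if $\lambda_1\pi<1$, and let $V\to\infty$ otherwise. □

### B. Proofs for Section 4.2

**Proof of Theorem 2.** Define

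$$\phi(\tau)=\max_{S\in\mathcal F}\sum_{j\in S}v_j(p_j-\tau)^+.$$

This function is continuous and nonincreasing, and $\phi(0)>0$. So there is a $z>0$ with $\phi(\lambda_1z)=z$.

Consider the candidate $G=G(\lambda_2,\lambda_1z)$, whose scores are $v_j(p_j-\lambda_1z)$. The greedy algorithm finds a maximum-weight independent set of a matroid (Edmonds 1971). Hence the scores of the products in $G$ are positive and sum to $z$. The lower bound in (5) gives

$$R(G)=\lambda_1zQ(G)+\sum_{j\in G}(p_j-\lambda_1z)P_j(G)\ge\lambda_1zQ(G)+(1-\lambda_1Q(G))\,z=z.$$

This holds whatever the sign of $1-\lambda_1Q(G)$. The upper bound in (5) gives

$$R(S^*)\le\lambda_1zQ(S^*)+(1-\lambda_2Q(S^*))\,\phi(\lambda_1z)=z\big(1+\Delta Q(S^*)\big).$$

To finish, note that $R(\hat S)\ge R(G)$ and $Q(S^*)\le1/\lambda_2$. □

**Proof of Theorem 3.** Theorem 2 covers $\kappa=1$, so let $\kappa>1$. Let $r$ be the largest revenue of a revenue-ordered set. In the notation of the previous proof, $z\le r$, and hence $\phi(\lambda_1r)\le\phi(\lambda_1z)\le r$.

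Put $s=Q(S^*)$ and $u=1-\lambda_2s$. Let $T_\tau=\{j\in S^*:p_j>\tau\}$ and $g(\tau)=P_{T_\tau}(S^*)$. Then $R(S^*)=\int_0^\infty g(\tau)\,d\tau$. We bound the integral in three ranges.

For low thresholds we use $g(\tau)\le s$. For high thresholds, (5) gives

$$\int_{\lambda_1r}^\infty g(\tau)\,d\tau=\sum_{j\in S^*}(p_j-\lambda_1r)^+P_j(S^*)\le u\,\phi(\lambda_1r)\le ur.$$

For the middle range, weak rationality gives $Q(T_\tau)\le Q(\{j:p_j>\tau\})\le r/\tau$. Apply (4) with $A=T_\tau$ and $B=S^*\setminus T_\tau$, and sum over $A$:

$$g(\tau)\le Q(T_\tau)\big(1-\lambda_2(s-g(\tau))\big)\le\frac r\tau\big(u+\lambda_2g(\tau)\big).$$

Thus $g(\tau)\le ur/(\tau-\lambda_2r)$ for $\tau>\lambda_2r$.

Let $\omega=W(\kappa-1)$, so that $0<\omega\le\kappa-1$ and $\ln((\kappa-1)/\omega)=\omega$. Splitting the integral at $\lambda_2r(1+\omega)$ and $\lambda_1r$, we get

$$R(S^*)\le r(1+\omega)(1-u)+ur\ln\frac{\kappa-1}\omega+ur=r(1+\omega).$$

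Finally, $\omega\le\ln\kappa$ because $\kappa\ln\kappa\ge\kappa-1$. □

**Proof of Proposition 1.** The model is a mixture of MNL models, so it is weakly rational. Fix $i\in S$ and $j\notin S$. Given $\beta$, let $f$ be the logit probability of $i$ in $S$, and let $g$ be that of $j$ in $S+j$. The logit probability of $i$ in $S+j$ is $f(1-g)$. Hence

$$c:=c_{ij}(S)=\frac{\mathbb E[fg]}{\mathbb Ef\;\mathbb Eg}.$$

(a) We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. Let $Y>0$ be a random variable, and let $F,G$ be positive functions with $yG(y)$ nondecreasing. Applying the inequality to $F(y)$ and $yG(y)$, under the law of $Y$ reweighted by $1/y$, gives

$$\frac{\mathbb E[F(Y)G(Y)]}{\mathbb EG(Y)}\le\frac{\mathbb E[F(Y)/Y]}{\mathbb E[1/Y]}\quad\text{if }F\text{ is nonincreasing.}\tag{16}$$

The reverse inequality holds if $F$ is nondecreasing. All expectations below are finite.

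Let $X=e^{\beta_i}$ and $U=1+\sum_{k\in S-i}e^{\beta_k}$, which are independent. After integrating out $\beta_j$, we may regard $f$ and $g$ as functions of $(X,U)$:

$$f(x,u)=\frac x{u+x},\qquad g(x,u)=\mathbb E\,\frac{e^{\beta_j}}{u+x+e^{\beta_j}}.$$

*Upper bound.* Let $F(u)=\mathbb Ef(X,u)$ and $G(u)=\mathbb Eg(X,u)$. Since $f$ increases and $g$ decreases in $x$, we have $\mathbb E[fg]\le\mathbb E[F(U)G(U)]$. Both $F$ and $G$ are nonincreasing, while $uF(u)$ and $uG(u)$ are nondecreasing. Apply (16) to the pair $(F,G)$, then to the pair $(1/u,F)$, and then use Jensen's inequality:

$$c\le\frac{\mathbb E[F(U)/U]}{\mathbb EF(U)\,\mathbb E[U^{-1}]}\le\frac{\mathbb E[U^{-2}]}{(\mathbb E[U^{-1}])^2}\le\mathbb E[U^{-2}]\,(\mathbb EU)^2.$$

Let $\bar U=1+\sum_{k\in S-i}e^{\mu_k}$. Then $U/\bar U$ is a fixed convex combination of $1$ and the variables $e^{Z_k}$. By convexity, $\mathbb E[(U/\bar U)^{-2}]\le e^{2\sigma^2}$ and $\mathbb E[U/\bar U]\le e^{\sigma^2/2}$. Hence $c\le e^{3\sigma^2}$.

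*Lower bound.* Now let $F(x)=\mathbb Ef(x,U)$ and $G(x)=\mathbb Eg(x,U)$. Since $f$ and $g$ both decrease in $u$, we have $\mathbb E[fg]\ge\mathbb E[F(X)G(X)]$. The functions $F(x)$ and $xG(x)$ are nondecreasing. Since $F(x)/x$ is nonincreasing, $\mathbb EF(X)\le\mathbb EX\,\mathbb E[F(X)/X]$. The reverse of (16) then gives

$$c\ge\frac{\mathbb E[F(X)/X]}{\mathbb EF(X)\,\mathbb E[1/X]}\ge\frac1{\mathbb EX\,\mathbb E[1/X]}\ge e^{-\sigma^2}.$$

(b) Let $\Sigma$ be the covariance matrix of $\beta$. For $t\in[0,1]$, let $X,Y$ be jointly Gaussian copies of $\beta$ with cross-covariance $t\Sigma$, and put $\varphi(t)=\mathbb E[f(X)g(Y)]$. The functions $f,g$ are smooth with bounded derivatives, so Gaussian integration by parts gives the standard interpolation identity

$$\varphi'(t)=\mathbb E\big[\nabla f(X)^{\top}\Sigma\,\nabla g(Y)\big].$$

Let $\mathbf e_k$ be the unit vectors and $\mathbf e_0=0$. At every point, $\nabla\ln f$ and $\nabla\ln g$ are convex combinations of vectors $\mathbf e_k-\mathbf e_l$. Each such vector has $\Sigma$-seminorm at most $\sqrt\nu$. By the Cauchy–Schwarz inequality, $|\varphi'|\le\nu\varphi$. Therefore $c=\varphi(1)/\varphi(0)\in[e^{-\nu},e^\nu]$. □

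### C. Proofs for Section 4.3

Fix positive integers $K,M$ and a number $\xi>0$. Split $N$ into blocks $N_1,\dots,N_K$ of $m$ products each, where $M$ divides $m$. A *hidden set* $H$ contains exactly $m/M$ products of each block. Call $S$ *typical* for $H$ if

$$|S\cap N_\ell\cap H|\le|S\cap N_\ell|/M+\xi m\qquad\text{for every }\ell.$$

**Lemma 3 (Hiding a set).** *Suppose that, for infinitely many $m$, a class contains instances indexed by the hidden sets $H$, with common prices and feasible sets, such that:*

*(i) there is a function $R_0$, independent of $H$, with $R_H(S)=R_0(S)$ whenever $S$ is typical for $H$;*

*(ii) every typical feasible set earns at most $\alpha$ times the optimum.*

*Then the class is $\alpha$-hard.*

*Proof.* Choose $H$ uniformly at random. By Hoeffding's (1963) inequality for sampling without replacement, a fixed set is atypical with probability at most $Ke^{-2\xi^2m}$.

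Fix the random bits of an algorithm that makes at most $e^{\xi^2m}$ queries, and answer its queries by $R_0$. Its queries and output then do not depend on $H$. They are all typical, except with probability at most $(e^{\xi^2m}+1)Ke^{-2\xi^2m}=o(1)$. When they are all typical, the run on $R_H$ is identical and achieves ratio at most $\alpha$.

Averaging over the random bits shows that, for some $H$, the expected ratio is at most $\alpha+o(1)$. Since $n=Km$, we may take $\gamma=\xi^2/K$. □

By definition, a class that is $\alpha'$-hard for every $\alpha'>\alpha$ is $\alpha$-hard. We use this when passing to limits.

**Proof of Theorem 4.** In both parts there is one block, all prices equal one, and $|H|=C$. The models have the form of Lemma 2.

(a) Let $V=\pi/(1-\lambda_2\pi)$. The assumption $\lambda_1\pi\le1$ is equivalent to $\Delta V\le1$. Take $M$ large enough that $\lambda'=\lambda_1-\Delta/M\ge1$. Let $n=MC$, give every product weight $V/C$, and set $D=\min\{D_1,D_2\}$, where

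$$D_1(S)=1+\lambda'w(S),\qquad D_2(S)=1+\Delta/M+\lambda_1w(S)-\Delta\,w(S\cap H).$$

Adding $j$ raises each of $D_1$ and $D_2$ by an amount in $[\lambda_2w_j,\lambda_1w_j]$. The same is therefore true of $D$.

The function $w/D_1$ is increasing and at most one. Since $\Delta V\le1$, we have $w/D_2\le1/\lambda_1$, so $w/D_2$ is nondecreasing by Lemma 2. Thus $Q=\max\{w/D_1,w/D_2\}$ is nondecreasing and at most one, and the model is in $\mathcal M(\lambda_1,\lambda_2)$. Because $D\ge1+\lambda_2w$, every feasible set has $Q(S)\le V/(1+\lambda_2V)=\pi$.

With $\xi=1/(M^2V)$, a typical set satisfies $w(S\cap H)\le(w(S)+1)/M$. Hence $D(S)=D_1(S)$, which does not depend on $H$. Typical feasible sets earn at most $V/(1+\lambda'V)$, while $R(H)\ge V/(1+\Delta/M+\lambda_2V)$. As $M\to\infty$, the ratio of these two bounds tends to

$$\frac{1+\lambda_2V}{1+\lambda_1V}=\frac1{1+\Delta\pi}.$$

Lemma 3 gives the claim.

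(b) Let $\eta=(1/\pi-\lambda_2)/2$, $L=\lceil e^{\lambda_1/\eta}\rceil$, $M=2L$ and $n=MC$. Give weight $L$ to the products in $H$ and weight one to the others. Define

$$u(S)=\max\{C,\ |S|,\ L|S\cap H|\},\qquad\theta(S)=\max\Big\{\frac1\pi,\ \lambda_1-\eta\ln\frac{u(S)}C\Big\}.$$

For nonempty $S$, set $D(S)=w(S)\theta(S)$. Then $Q(S)=1/\theta(S)$ is nondecreasing and at most $\pi$.

We have $w(S)\le2u(S)$ and $0\le u(S+j)-u(S)\le w_j$. Hence, for nonempty $S$,

$$0\le\theta(S)-\theta(S+j)\le\frac{\eta w_j}{u(S)}\le\frac{2\eta w_j}{w(S)}.$$

It follows that

$$\frac{D(S+j)-D(S)}{w_j}=\theta(S+j)-\frac{w(S)}{w_j}\big(\theta(S)-\theta(S+j)\big)\in\Big[\frac1\pi-2\eta,\ \lambda_1\Big]=[\lambda_2,\lambda_1].$$

So the model is in $\mathcal M(\lambda_1,\lambda_2)$.

With $\xi=1/M^2$, a typical set satisfies $L|S\cap H|\le(|S|+C)/2$. Then $u(S)=\max\{C,|S|\}$, so its revenue does not depend on $H$. A nonempty typical feasible set earns $1/\lambda_1$. In contrast, $u(H)=LC$ and $R(H)=\pi$. Lemma 3 gives the claim.

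The last statement of the theorem follows by letting $\pi\uparrow1/\lambda_2$. □

**Proof of Theorem 5.** *The first bound.* Use the model from Theorem 4(a) with $\lambda_1=\kappa$, $\lambda_2=1$ and $\pi=1/\kappa$, so that $V=1/(\kappa-1)$. Drop the capacity constraint. Give product 1 the price $\kappa+C/V$ and every other product the price $\kappa$. Then

$$R(S)=\frac{\mathbf 1[1\in S]+\kappa w(S)}{D(S)}.$$

A typical set earns at most $\kappa/\lambda'$, and its revenue does not depend on $H$. On the other hand,

$$R(H\cup\{1\})\ge\frac{1+\kappa V}{1+\Delta/M+V+\kappa V/C}.$$

As $M\to\infty$ with $C\ge M$, these two bounds tend to $1$ and $2-1/\kappa$. Apply Lemma 3.

*The second bound.* Fix $\rho>1$ and an integer $K\ge4$. Put $\delta=K^{-2}$, $M=4K^2$ and $m=Mk$, so that $H$ has $k$ products in each block. Products in $N_\ell$ have price $\rho^\ell$.

*Step 1: a preliminary model.* For an offer set $S$, let $n_\ell=|S\cap N_\ell|$ and $x_\ell=|S\cap N_\ell\cap H|$. For $j\in S\cap N_\ell$, set $f_j=\min\{1,\delta^2k/x_\ell\}$ if $j\in H$, and $f_j=1$ otherwise. Define

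$$e_\ell=\sum_{j\in S\cap N_\ell}f_j=n_\ell-x_\ell+\min\{x_\ell,\delta^2k\},\qquad d_\ell=\min\Big\{1,\frac{e_\ell}{\delta k}\Big\}.$$

A customer has type $t\in\{1,\dots,K\}$ with probability $\mu_t=\rho^{-t}-\rho^{-t-1}$, and otherwise buys nothing. A customer of type $t$ visits blocks $1,\dots,t$ in order. At block $\ell$ she stops with probability $d_\ell$, and then buys from $S\cap N_\ell$ with probabilities proportional to $f_j$. If she never stops, then with probability $\min\{1,n_t/k\}$ she buys a uniformly random product of $S\cap N_t$.

Let $\bar\mu_\ell=\sum_{t\ge\ell}\mu_t\le\rho^{-\ell}$. The probability of buying $i\in S\cap N_\ell$ is

$$\tilde P_i(S)=\frac{\bar\mu_\ell}{\delta k}\,f_i\min\Big\{1,\frac{\delta k}{e_\ell}\Big\}\prod_{r<\ell}(1-d_r)+\frac{\mu_\ell}k\min\Big\{1,\frac k{n_\ell}\Big\}\prod_{r\le\ell}(1-d_r).$$

Every factor that depends on $S$ lies in $[0,1]$ and is nonincreasing in $S$. The no-purchase probability of type $t$ is $(1-\min\{1,n_t/k\})\prod_{r\le t}(1-d_r)$, which is also nonincreasing. So this model is weakly rational.

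Adding one product changes at most two factors in each of the two terms of $\tilde P_i(S)$, each by at most $1/(\delta^2k)$. Therefore

$$\tilde P_i(S)\le\frac{2\rho^{-\ell}}{\delta k},\qquad0\le\tilde P_i(S)-\tilde P_i(S+j)\le\frac{4\rho^{-\ell}}{\delta^3k^2}.\tag{17}$$

*Step 2: bounding the rates.* Let $w_i=\delta^2\rho^{-\ell}/k$ for $i\in N_\ell$. Then $w(N)\le\sum_ip_iw_i=4/K\le1$. Our model is the weakly rational mixture

$$P_i(S)=\frac12\tilde P_i(S)+\frac12\cdot\frac{w_i}{1+w(S)}.$$

Using (17) and $1/k\le\rho^Kw_j/\delta^2$, we obtain

$$\frac{w_i}4\le P_i(S)\le\frac{2w_i}{\delta^3},\qquad\frac{w_iw_j}8\le P_i(S)-P_i(S+j)\le\frac{3\rho^Kw_iw_j}{\delta^7}.$$

All rates thus lie in $[\delta^6/32,\ 48\rho^K/\delta^7]$. The ratio of these endpoints is $\kappa_K=1536K^{26}\rho^K$, which does not depend on $k$.

*Step 3: the gap.* The revenue of the preliminary model is

$$\tilde R(S)=\sum_\ell\rho^\ell\bar\mu_\ell\,d_\ell\prod_{r<\ell}(1-d_r)+\Big(1-\frac1\rho\Big)\sum_\ell\min\Big\{1,\frac{n_\ell}k\Big\}\prod_{r\le\ell}(1-d_r).$$

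Take $\xi=\delta^2/(2M)$, so that a typical set has $x_\ell\le\delta n_\ell/4+\delta^2k/2$. If $n_\ell\le2\delta k$, then $x_\ell\le\delta^2k$ and $e_\ell=n_\ell$. If $n_\ell>2\delta k$, then $e_\ell\ge n_\ell-x_\ell\ge\delta k$. In both cases $d_\ell=\min\{1,n_\ell/(\delta k)\}$. So the revenue of a typical set does not depend on $H$.

For a typical set, the first sum in $\tilde R$ is at most one. A term of the second sum vanishes unless $n_\ell<\delta k$, so that sum is at most $K\delta=1/K$. The MNL component earns at most $4/K$. Hence $2R(S)\le1+5/K$.

For $S=H$ we have $n_\ell=k$ and $d_\ell=\delta$, so

$$2R(H)\ge(1-1/\rho)K(1-\delta)^K\ge(1-1/\rho)(K-1).$$

Given a large $\kappa$, choose the largest $K$ with $\kappa_K\le\kappa$. Then $K=(1+o(1))\ln\kappa/\ln\rho$. By Lemma 3, the class is $\alpha$-hard with

$$\alpha=\frac{1+5/K}{(1-1/\rho)(K-1)}=\frac{\ln\rho}{1-1/\rho}\cdot\frac{1+o(1)}{\ln\kappa}.$$

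This holds for every fixed $\rho>1$, and $\ln\rho/(1-1/\rho)\to1$ as $\rho\downarrow1$. □

**Remark (Ties).** Jagabathula (2014) assumes distinct prices and strict weak rationality. The instances in this section can be made to satisfy both. First multiply every $P_j(S)$ by $1-\varepsilon2^{-|S|}$, which makes $Q$ strictly increasing. Then replace $p_j$ and $P_j(S)$ by $t_jp_j$ and $P_j(S)/t_j$, for generic numbers $t_j>1$ close to one and independent of $H$. This second step separates the prices and leaves $R$ unchanged. For each $n$, the two steps preserve condition (i) of Lemma 3 and change the rates and revenue ratios by arbitrarily little.
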